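# Horizon-Independent System Level Synthesis: Near-Optimal Linear Robust Control with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizing a disturbance feedback over a horizon $N$ takes quadratically many variables, and the resulting controller stores every past disturbance. We show that both costs can be avoided at fixed dimensions and fixed accuracy $\epsilon$. Consider any linear time-varying system with measured disturbances in a Euclidean ball and bounded polytopic constraints. We construct a second-order cone program with $\mathcal O(N)$ variables whose feasible points are robustly safe. It admits every nominal trajectory that system level synthesis realizes with a normalized constraint margin $\epsilon$. We then treat output feedback, with each disturbance in a compact, convex, symmetric set. Every linear controller can be replaced by a linear time-varying one whose order depends only on the dimensions and on $\epsilon$, while all reachable sets grow by a factor of at most $1+\epsilon$. The horizon may be infinite. No stability, controllability, observability or conditioning assumption is needed. The constants are at least exponential in the state dimension, which is unavoidable for the order, and the output-feedback result is an existence statement.

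## 1. Introduction

A constrained system under disturbances needs both a planned trajectory and a feedback that keeps it near the plan. Robust model predictive control (MPC) with a fixed feedback (Mayne et al., 2005) costs as much as nominal MPC, but it can be conservative. Disturbance feedback (Ben-Tal et al., 2004; Goulart et al., 2006) and system level synthesis (SLS) (Anderson et al., 2019) optimize over all affine controllers in one convex program, at the price of $\mathcal O(N^2)$ variables.

Tailored solvers have reduced the cost per iteration to $\mathcal O(N^3)$ (Goulart et al., 2008) and then to $\mathcal O(N^2)$ (Leeman et al., 2024). The latter method runs one Riccati recursion per disturbance and converges locally for small disturbances. Fang and Chou (2026) parallelize these recursions. Linear scaling has been obtained by restricting the policy (Muñoz-Carpintero et al., 2016), by choosing the gains heuristically (Messerer et al., 2025), and for production-inventory problems with sparse optimal policies (Lu and Sturt, 2022). These approaches do not bound the loss against SLS for general systems.

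Behind the number of variables lies a question about memory. In $\mathcal H_2$ and $\mathcal H_\infty$ control, a controller of the order of the plant suffices (Doyle et al., 1989). For pointwise bounded disturbances, optimal linear controllers can have arbitrarily high order, even for first-order plants (Meyer and Boyd, 1986) or under state feedback (Diaz-Bobillo and Dahleh, 1992). Truncating the response gives near-optimal controllers, but their order depends on how fast the response decays. This paper shows that the memory needed for near-optimality is bounded uniformly over all plants and horizons.

#### Contribution

For linear time-varying (LTV) systems, we prove the following.

- With measured disturbances in a ball and bounded polytopic constraints, SLS is matched up to a constraint margin $\epsilon$ by a stagewise convex program. Its size per stage depends only on the dimensions and $\epsilon$ (Theorem 2). An interior-point iteration then costs $\mathcal O(N)$.
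- Under output feedback and symmetric convex disturbance sets, every linear controller is matched up to a factor $1+\epsilon$ by one whose order depends only on the dimensions and $\epsilon$ (Theorem 6).
- The order must grow like $\epsilon^{-(n_x-1)/2}$ in the worst case (Section 5).

Both upper bounds rest on a dichotomy: on a suitable time interval, an LTV system either forgets its initial state or has a direction that acts as a slow integrator. This permits an induction on the state dimension in which the horizon never appears.

Several ingredients are borrowed. Merging generators by linear certificates follows Sadraddini and Tedrake (2019), and the small-gain correction follows Matni et al. (2017). Mean-preserving rounding comes from Markov chain approximation (Kushner and Dupuis, 2001), and averaging over shifted cuts from Baker (1994). The induction is inspired by the shortest-path decompositions of Abraham et al. (2018).

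#### Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathcal B$ for the Euclidean unit ball. Sums of sets are Minkowski sums. A *body* is a compact convex set that is symmetric about the origin, regarded as a subset of its span. We write $\xi_k=(x_k,u_k)$. At the last time of an interval, input components are omitted.

## 2. Problem setup & system level synthesis

We consider the system
$$x_{k+1}=A_kx_k+B_ku_k+E_kw_k,\qquad x_0=\bar x_0,\tag{1}$$
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$ and $w_k\in\mathcal B\subset\mathbb R^{n_w}$. Until Section 4, past disturbances are available to the controller, as they are under state feedback with left-invertible $E_k$. The constraints are
$$g_{k,i}^\top\xi_k+b_{k,i}\le0,\qquad i=1,\dots,n_c,\quad k=0,\dots,N,\tag{2}$$
and $G_k$ is the matrix with rows $g_{k,i}^\top$.

**Assumption 1.** For $k\ge1$, the polytope (2) is nonempty and bounded. Its rows are scaled so that every slack is at most one on the polytope.

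In particular, $G_k$ has full column rank. An affine policy gives $\xi_k=(z_k,v_k)+\sum_{j<k}\Phi_{k,j}w_j$, where $(z,v)$ is a nominal trajectory. The *response* $\Phi_{k,j}=(\Phi^x_{k,j},\Phi^u_{k,j})$ obeys
$$\Phi^x_{j+1,j}=E_j,\qquad \Phi^x_{k+1,j}=A_k\Phi^x_{k,j}+B_k\Phi^u_{k,j}.\tag{3}$$
We call $\Phi_{\cdot,j}$ the $j$-th *column* and put $\beta_{k,i}(\Phi)=\sum_{j<k}\|g_{k,i}^\top\Phi_{k,j}\|$. For a convex quadratic stagewise cost $J$, the SLS problem with margin $\epsilon$ is
$$\begin{aligned}V(\epsilon)=\min_{z,v,\Phi}\ &J(z,v)\\ \text{s.t. }\ &z_{k+1}=A_kz_k+B_kv_k,\quad z_0=\bar x_0,\quad (3),\\ &\beta_{k,i}(\Phi)+g_{k,i}^\top(z_k,v_k)+b_{k,i}\le-\epsilon,\end{aligned}\tag{4}$$
where no margin is imposed at $k=0$. For $\epsilon=0$, the constraints describe exactly the affine policies that satisfy (2) robustly (Goulart et al., 2006). Leeman et al. (2024) add a quadratic regularizer in $\Phi$, which is treated in Appendix A.

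## 3. A linear-size formulation of SLS

We first state the program and its guarantee. We then prove the guarantee by rounding each column at random and averaging the columns that look alike.

### 3.1 SLS with merging

A *scheme* consists of finite sets of *templates* $\mathcal P_s\subset\mathbb R^{n_x\times n_w}$, $s=1,\dots,N$, and a set of *arcs* $(s,e)$ with $1\le s<e\le N$. We always add the terminal arc $(N,N+1)$. A *mode* $\alpha=(s,e,P)$ is an arc together with a template $P\in\mathcal P_s$. Let $\mathcal M_k$ be the set of modes with $s\le k<e$.

A mode starts from a multiple of its template and evolves like a column. At its end it is decomposed into new templates. For $\theta\in(0,1)$, we minimize $J(z,v)$ subject to the nominal dynamics and
$$\Psi^x_{s,\alpha}=\tau_\alpha P,\qquad \Psi^x_{k+1,\alpha}=A_k\Psi^x_{k,\alpha}+B_k\Psi^u_{k,\alpha}+E_k\Delta_{k,\alpha},\tag{5a}$$
$$\Psi^x_{e,\alpha}=\sum_{P'\in\mathcal P_e}f_{\alpha,P'}P',\qquad E_{s-1}=\sum_{P\in\mathcal P_s}f_{s,P}P,\tag{5b}$$
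$$\sum_{\alpha=(s,\cdot,P)}\tau_\alpha=f_{s,P}+\sum_{\alpha'=(\cdot,s,\cdot)}f_{\alpha',P},\qquad \tau,f\ge0,\tag{5c}$$
$$\sum_{\alpha\in\mathcal M_k}\|\Delta_{k,\alpha}\|\le\theta,\tag{5d}$$
$$\frac1{1-\theta}\sum_{\alpha\in\mathcal M_k}\|g_{k,i}^\top\Psi_{k,\alpha}\|+g_{k,i}^\top(z_k,v_k)+b_{k,i}\le0.\tag{5e}$$
The recursion in (5a) holds for $s\le k<\min(e,N)$, and the first equation in (5b) for $e\le N$. The variable $\Delta_{k,\alpha}\in\mathbb R^{n_w\times n_w}$ is a small virtual input through the disturbance channel.

The controller stores a vector $\omega_\alpha\in\mathbb R^{n_w}$ for each $\alpha\in\mathcal M_k$ and computes
$$u_k=v_k+\sum_{\alpha\in\mathcal M_k}\Psi^u_{k,\alpha}\omega_\alpha,\qquad \hat w_k=w_k-\sum_{\alpha\in\mathcal M_k}\Delta_{k,\alpha}\omega_\alpha.\tag{6}$$
When $\alpha=(s,e,P)$ starts, $\omega_\alpha$ is set to a weighted average. It averages $\hat w_{s-1}$, with weight $f_{s,P}$, and the $\omega_{\alpha'}$ of the modes that end at $s$, with weights $f_{\alpha',P}$. If all weights vanish, then $\omega_\alpha=0$.

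**Proposition 1.** *If (5a)–(5c) hold, the closed loop satisfies*
$$\xi_k=(z_k,v_k)+\sum_{\alpha\in\mathcal M_k}\Psi_{k,\alpha}\omega_\alpha.\tag{7}$$
*If (5d) and (5e) also hold, then (2) holds for all disturbances.*

**Proof.** If (7) holds at time $k$, then
$$x_{k+1}-z_{k+1}=\sum_{\alpha\in\mathcal M_k}\Psi^x_{k+1,\alpha}\omega_\alpha+E_k\hat w_k .$$
By (5b), the last term and the modes that end at $k+1$ contribute $\sum_PP\,(f_{k+1,P}\hat w_k+\sum_{\alpha'}f_{\alpha',P}\omega_{\alpha'})$. By (5c), this equals $\sum\tau_\alpha P\omega_\alpha$ over the modes that start at $k+1$. This proves (7).

By (5d) and induction, all $\hat w_k$ and $\omega_\alpha$ have norm at most $1/(1-\theta)$. Hence (5e) implies (2). $\square$

### 3.2 Guarantee and algorithm

**Theorem 2.** *Let Assumption 1 hold, let $\epsilon\in(0,1)$ and $\theta=\epsilon/2$. There is a scheme, depending only on $(A_k,B_k,E_k,G_k)_k$ and $\epsilon$, with*
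$$|\mathcal M_k|,\ |\mathcal P_k|\ \le\ M:=C(n_x,n_w,n_c)\,\epsilon^{-2n_xn_w-2}\quad\text{for all }k,$$
*that has the following property. For every $\bar x_0$ and every feasible point $(z,v,\Phi)$ of (4) with margin $\epsilon$, the program (5) has a feasible point with the same $(z,v)$. Its optimal value therefore lies between $V(0)$ and $V(\epsilon)$.*

**Algorithm 1.**

1. *Offline:* split the horizon into blocks (Lemma 3).
2. *Offline:* remove one slow direction in each block and repeat inside the block, collecting templates and arcs (Lemma 4).
3. *Online:* solve (5) for the current state and apply (6).

**Remark 3.1.** If (4) is feasible with a margin $\epsilon_0\ge\epsilon$, convexity gives $V(\epsilon)-V(0)\le(\epsilon/\epsilon_0)(V(\epsilon_0)-V(0))$.

### 3.3 Slow and fast directions

Consider any system $\zeta_{k+1}=A_k\zeta_k+B_k\upsilon_k$ with $\zeta_k\in\mathbb R^r$, $r\ge1$, on an interval $I$. The stage variables $\eta_k=(\zeta_k,\upsilon_k)$ carry inner-product norms $|\cdot|_k$.

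**Lemma 3.** *The interval splits into consecutive blocks $J_1,\dots,J_m$ with last times $t_1<\dots<t_m$. There are invertible matrices $T_i$, with $\|T_m\zeta\|=|\zeta|_{t_m}$, such that:*

*(a) Every trajectory on $\{t_i,\dots,t_m\}$ satisfies $\|T_i\zeta_{t_i}\|\le\max_{k\ge t_i}|\eta_k|_k$.*

*(b) For $i<m$, a linear map $S_i$ sends each state $\zeta$ at time $t_i$ to a trajectory from $\zeta$ to $0$ at time $t_{i+1}$, with $|(S_i\zeta)_k|_k\le6r\|T_i\zeta\|$.*

*(c) On $J_i$, use the norm $\|T_i\cdot\|$ at the last time, and let $\|\eta\|_{J_i}$ be the largest stage norm. There are a trajectory $\bar\eta$ with $\|\bar\eta\|_{J_i}\le1$, row vectors $p_k$ with $p_k\bar\zeta_k=1$, and $\mu_k\ge0$ with $\sum\mu_k\le1/2$. Every trajectory on $J_i$ satisfies $|p_k\zeta_k|\le2\|\eta\|_{J_i}$, and*
$$|p_{k+1}(A_k\zeta+B_k\upsilon)|\le\mu_{k+1}|(\zeta,\upsilon)|_k\quad\text{whenever }p_k\zeta=0 .$$

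**Proof.** We work backward. Given $t_i$ and $T_i$, consider $J=\{s,\dots,t_i\}$ with terminal norm $\|T_i\cdot\|$. Let $\mathcal C$ be the set of initial states of trajectories with $\|\eta\|_J\le1$. Let $\mathcal C_0$ be the same set for trajectories that end at zero.

Choose a basis $e_1,\dots,e_r\in\mathcal C$ in which all points of $\mathcal C$ have coordinates of modulus at most $2$. A basis of maximal volume will do. Let $T\zeta$ be the coordinate vector of $\zeta$ divided by $2\sqrt r$, so that $\|T\zeta_s\|\le\|\eta\|_J$ along every trajectory.

Say that $J$ *passes* if all $e_l$ lie in $3\mathcal C_0$. In that case, combining the $r$ steering trajectories linearly gives a map $S$ with the bound in (b).

A single time does not pass. We can therefore choose $J_i=\{s,\dots,t_i\}$ that does not pass, such that either $s=\min I$ or $\{s-1,\dots,t_i\}$ passes. In the second case, put $t_{i-1}=s-1$ and take $T_{i-1}$ and $S_{i-1}$ from the passing interval. This gives (b), and (a) follows by backward induction.

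For (c), some $e_l$ lies outside $3\mathcal C_0$. Hence there is a row vector $\pi_s$ with $\pi_se_l=3$ and $|\pi_s\zeta|\le1$ on $\mathcal C_0$. By the Hahn–Banach theorem, there are functionals $\ell_k$, whose dual norms sum to at most one, such that $\pi_s\zeta_s+\sum_{k<t_i}\ell_k(\eta_k)=0$ for all trajectories that end at zero.

This expression is thus a linear combination of the dynamic equations. The multipliers $\pi_{k+1}$ satisfy
$$\pi_{k+1}(A_k\zeta+B_k\upsilon)-\pi_k\zeta=\ell_k(\zeta,\upsilon).$$
So $\pi_k\zeta_k$ varies by at most $\|\eta\|_{J_i}$ along any trajectory.

Let $\bar\eta$ maximize $\pi_s\zeta_s$ over $\|\eta\|_{J_i}\le1$, with value $c\ge3$. Then $\pi_k\bar\zeta_k\ge c-1$. Put $p_k=\pi_k/(\pi_k\bar\zeta_k)$, and let $\mu_{k+1}$ be half the dual norm of $\ell_k$. The claims follow from $(c+1)/(c-1)\le2$ and $c-1\ge2$. $\square$

### 3.4 Rounding without accumulation of errors

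Fix $n\ge1$. A *cascade* on an interval $I$ with $|I|\le N$ consists of a *core* as in Section 3.3, of dimension $0\le r\le n$, and $n-r$ integrators
$$a_{k+1}=a_k+\Lambda_k\eta_k,\qquad \|\Lambda_k\eta\|\le\gamma_{k+1}|\eta|_k,\qquad \gamma_k>0,\quad\sum_{k\in I}\gamma_k\le1 .$$
A *population* is a family of trajectories $(\eta^s,a^s)$ on $I$, indexed by $s\in I$, such that:

- the state $(\zeta^s_k,a^s_k)$ vanishes for $k<s$;
- $\sum_s|\eta^s_k|_k\le1$ for all $k$;
- $\|a^s_s\|\le\gamma_s$ for $s=\min I$.

Templates are now states of the cascade. A *rounding* of trajectory $s$ is a random process with finitely many outcomes. It agrees with the trajectory before time $s$ and arrives at the same state at time $s$. It has random *stops* $s=s_0<s_1<\dots$, the last of which is $\max I$, and consecutive stops form arcs.

Between stops, the rounding obeys the dynamics. At a stop $k$, its state jumps to a point $\lambda P$ with $\lambda>0$ and $P\in\mathcal P_k$. The jump has mean zero given the past and the list of stops. At the first stop, if it is not also the last, the state may instead be kept. Values at stops are taken after the jump.

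For an integer $L\ge1$, put $\varrho=1/(\sqrt nL^2)$ and $\mathcal G=\{x\in\varrho\mathbb Z^n:\|x\|\le3\}$. Then $|\mathcal G|\le(7\sqrt nL^2)^n$.

**Lemma 4.** *Let $D_r=(2n)^{c(r+1)}$ for a suitable absolute constant $c$. Every cascade has templates and arcs with $|\mathcal P_k|\le(r+1)|\mathcal G|$ and at most $(r+1)L^2$ arcs over any time step, such that every population has roundings with*
$$\sum_s\mathbb E\big(|\tilde\eta^s_k-\eta^s_k|_k+\|\tilde a^s_k-a^s_k\|\big)\le\frac{D_r}L,\qquad |\tilde\eta^s_k|_k+\|\tilde a^s_k\|\le D_r\tag{8}$$
*for all $k$. All scales $\lambda$ are powers of two in $[1/N,D_r]$.*

**Proof.** We use induction on $r$. Put $D=D_{r-1}$, with $D_{-1}=1$. The symbol $\lesssim$ hides a factor $(2n)^{c'}$ with an absolute constant $c'$.

For $r\ge1$, take the blocks of Lemma 3. For $r=0$, take single times as blocks and $S_i=0$. Put $\Gamma_i=\sum_{k\in J_i}\gamma_k$.

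Every signed sum of the $\eta^s$ is a trajectory with stage norms at most one. Choosing signs coordinate by coordinate in Lemma 3(a) and (c) gives
$$\sum_s\|T_l\zeta^s_{t_l}\|\le n,\qquad \sum_s|p_k\zeta^s_k|\le2.\tag{9}$$

We use the arcs $(t_l,t_{l'})$ with $0<l'-l\le L$. At time $t_l$ we use the templates $(\zeta,a)$ with $(T_l\zeta,a)\in\mathcal G$. To these we add the arcs and templates of the smaller cascades in Step 1. This gives the stated counts.

*Step 1: inside the first block.* Suppose $r\ge1$ and fix a block $J_i$. Let $\bar a$ be the integrator trajectory driven by $\bar\eta$ from zero, so that $\|\bar a_k\|\le\Gamma_i$. Change variables by
$$a^0=p_k\zeta,\qquad \eta'=\eta-\bar\eta_ka^0,\qquad a^1=a-\bar a_ka^0 .$$
Then $\zeta'\in\ker p_k$. With $\delta_k=p_{k+1}(A_k\zeta'_k+B_k\upsilon'_k)$, substitution gives
$$\begin{aligned}\zeta'_{k+1}&=A_k\zeta'_k+B_k\upsilon'_k-\bar\zeta_{k+1}\delta_k,\\ a^0_{k+1}&=a^0_k+\delta_k,\\ a^1_{k+1}&=a^1_k+\Lambda_k\eta'_k-\bar a_{k+1}\delta_k.\end{aligned}$$
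Divide the stage norms of $J_i$ by $3n$ and put $a'=(a^0,a^1/\Gamma_i)/(9n)$. This is a cascade with a core of dimension $r-1$. Its weights are $1/3$ at the first time and $(2\mu_k+\gamma_k/\Gamma_i)/3$ afterwards.

By (9), the trajectories with $s\in J_i$ form a population of this cascade. Round them by induction and transform back. In the norms of $J_i$, the results satisfy, for $k\in J_i$,
$$\sum_{s\in J_i}\mathbb E\Big(|\hat\eta^s_k-\eta^s_k|_k+\frac{\|\hat a^s_k-a^s_k\|}{\Gamma_i}\Big)\lesssim\frac DL,\qquad |\hat\eta^s_k|_k+\frac{\|\hat a^s_k\|}{\Gamma_i}\lesssim D.\tag{10}$$
If $r=0$, change nothing and let $s=t_i$ be the first stop. Then (10) holds because $\|a^s_s\|\le\gamma_s$.

*Step 2: cuts.* Fix $s\in J_i$ and draw an independent uniform $\sigma\in\{0,\dots,L-1\}$. The times $t_l$ with $i<l<m$ and $l\equiv\sigma\pmod L$ are the *cuts*. The remaining stops of this trajectory are the cuts and $t_m$. Put $\chi_l=0$ at cuts and $\chi_l=1$ otherwise.

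For $l\ge i$ and $t_l\le k<t_{l+1}$, continue the core by
$$\hat\eta_k=\chi_{l+1}\eta_k+\big(S_l(\hat\zeta_{t_l}-\chi_{l+1}\zeta_{t_l})\big)_k ,$$
and let the integrators follow. Then $\hat\zeta_{t_{l+1}}=\chi_{l+1}\zeta_{t_{l+1}}$, so the core state vanishes at every cut. On this segment,
$$\hat\eta-\eta=S_l(\hat\zeta_{t_l}-\zeta_{t_l})-(1-\chi_{l+1})(\eta-S_l\zeta_{t_l}).$$
Each time is a cut with probability at most $1/L$. Hence Lemma 3(b), (9) and (10) give, at all times,
$$\sum_s\mathbb E|\hat\eta^s_k-\eta^s_k|_k\lesssim D/L,\qquad |\hat\eta^s_k|_k\lesssim D.$$
The same bounds hold for the integrators, because $\sum\Gamma_i=\sum\gamma_k\le1$. For the same reason, the path lengths
$$V_s=\|\hat a^s_{t_i}\|+\sum_{k>t_i}\|\hat a^s_k-\hat a^s_{k-1}\|$$
satisfy $V_s\lesssim D$ and $\sum_s\mathbb EV_s\lesssim D$.

*Step 3: rounding at cuts.* Condition on Steps 1 and 2. Let $\lambda$ be the smallest power of two that is at least $\max(V_s,1/N)$. It is known at time $t_i$, given the stops.

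At each cut, round every integrator coordinate to a neighboring point of $\lambda\varrho\mathbb Z$, preserving the mean. The error has norm at most $\lambda/L^2$. If the point is within distance $d$ of a grid point, the mean squared error is at most $\lambda d/L^2$. These jumps do not affect the core.

Let $R_k$ be the sum of the errors up to time $k$. If $\|R_k\|>\lambda$ at some cut, *freeze* the process by applying zero input from then on. The core then stays at zero and the integrators stay on the grid. In all cases the integrators have norm at most $3\lambda$, so each cut lands on $\lambda$ times a template.

The displacements between successive roundings, the first measured from zero, have total length at most $\lambda$. Since $R$ is a martingale, $\mathbb E\|R_k\|^2\le\lambda^2/L^2$. Freezing therefore has probability at most $1/L^2$. It follows that
$$\mathbb E|\tilde\eta_k-\hat\eta_k|_k\le|\hat\eta_k|_k/L^2,\qquad \mathbb E\|\tilde a_k-\hat a_k\|\le5\lambda/L .$$
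Summed over $s$ and averaged over Steps 1 and 2, both are $\lesssim D/L$.

*Step 4: the last stop.* Let $x=(T_m\tilde\zeta_{t_m},\tilde a_{t_m})$, and let $\lambda'$ be the smallest power of two that is at least $\max(\|x\|,1/N)$. Round $x$ to $\lambda'\varrho\mathbb Z^n$, preserving the mean. The result lies in $\lambda'\mathcal G$, and the error is at most $\lambda'/L^2$. Moreover, $\lambda'\lesssim D$ and $\sum_s\mathbb E\lambda'\lesssim D$. Two jumps at the same time are combined into one.

This proves (8) with $D_r\lesssim D_{r-1}$. $\square$

### 3.5 From rounded columns to the program

The next lemma includes a subspace $\mathcal K\subseteq\mathbb R^{n_w}$ of unmeasured directions, for use in Section 4. For Theorem 2 we take $\mathcal K=\{0\}$.

**Lemma 5.** *Let the $G_k$ have full column rank and at most $n_c$ rows, and let $\theta\in(0,1)$. There is a scheme with $|\mathcal M_k|,|\mathcal P_k|\le C(n_x,n_w,n_c)\theta^{-2n_xn_w-2}$ that has the following property. For every response with $\beta_{k,i}(\Phi)\le1$ and $\Phi^u_{k,j}\mathcal K=\{0\}$, the conditions (5a)–(5d) have a solution such that:*

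*(i) $\sum_\alpha\psi(G_k\Psi_{k,\alpha})\le\sum_j\psi(G_k\Phi_{k,j})+\theta$ for every seminorm $\psi\le\|\cdot\|$;*

*(ii) $\|G_k(\sum_\alpha\Psi_{k,\alpha}-\sum_j\Phi_{k,j})\|\le\theta$;*

*(iii) $\Psi^u_{k,\alpha}\mathcal K=\{0\}$ and $\Delta_{k,\alpha}\mathcal K\subseteq\mathcal K$;*

*(iv) for each mode whose variables are not all zero, $\omega_\alpha$ is a convex combination of those $\hat w_j$ whose column is nonzero.*

*Here $\alpha$ ranges over $\mathcal M_k$ and $j$ over $j<k$.*

**Proof.** Regard $X_{k+1}=A_kX_k+B_kU_k+E_k\Delta_k$ as a core of dimension $n=n_xn_w$ on $\{1,\dots,N\}$, without integrators. Its inputs are the pairs $(U,\Delta)$ with $U\mathcal K=\{0\}$ and $\Delta\mathcal K\subseteq\mathcal K$. Its stage norm is
$$\big(\|G_k(X,U)\|^2+\|\Delta\|^2\big)^{1/2}/c_0,\qquad c_0=n_c+\sqrt{n_w}.$$

Column $j=s-1$ becomes a trajectory when it is preceded by zeros and by the stage $(0,0,I)$ at time $j$. These trajectories form a population, because $\sum_j\|G_k\Phi_{k,j}\|\le\sum_i\beta_{k,i}\le n_c$.

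Apply Lemma 4 with $L=\lceil c_0D_n/\theta\rceil$. Add $E_{s-1}$ to $\mathcal P_s$, and record a state that is kept at the first stop as $1\cdot E_{s-1}$. The size bounds follow, and the rounded columns satisfy
$$\sum_{s\le k}\mathbb E\|G_k(\tilde\Phi^s_k-\Phi_{k,s-1})\|\le\theta,\qquad\sum_{s\le k}\mathbb E\|\tilde\Delta^s_k\|\le\theta.\tag{11}$$

Discard the columns of $\Phi$ that are zero. A rounded column *uses* the mode $\alpha=(s',e,P)$ if $s'$ and $e$ are consecutive stops and its state at $s'$ is recorded as $\lambda P$. We count $N+1$ as a final stop. Define each variable of $\alpha$ as a sum, over the columns, of an expectation restricted to this event:

- $\tau_\alpha$ from the scale $\lambda$;
- $(\Psi_{k,\alpha},\Delta_{k,\alpha})$ from the stage at time $k$, for $s'\le k<e$;
- $\Psi^x_{e,\alpha}$ from the state just before the jump at $e$;
- $f_{\alpha,P'}$ from the scale after that jump, counted when the new template is $P'$.

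Define $f_{s,P}$ in the same way from the first jump of the column that starts at $s$.

Then (5a), (iii) and the balance (5c) hold by linearity. Equations (5b) hold because jumps have conditional mean zero. Each started column uses exactly one mode of $\mathcal M_k$, so Jensen's inequality and (11) give (5d), (i) and (ii). Unused modes have zero variables and used modes have positive weight, which gives (iv). $\square$

**Proof of Theorem 2.** At a feasible point of (4), the nominal trajectory lies in the constraint polytopes. Assumption 1 then gives $\beta_{k,i}+\epsilon\le1$ for $k\ge1$. Apply Lemma 5(i), with $\psi$ the norm of the $i$-th row. The first term of (5e) is at most
$$(\beta_{k,i}+\theta)/(1-\theta)\le\beta_{k,i}+\epsilon,$$
so (5e) holds. The lower bound $V(0)$ follows from Proposition 1, since (6) is an affine policy. $\square$

### 3.6 Scalability

The program (5) has $\mathcal O(M^2N)$ variables, and each constraint couples two consecutive stages. Its Newton systems are banded, so an interior-point iteration costs $\mathcal O(N)$ at fixed dimensions and accuracy, as in nominal MPC (Rao et al., 1998). The program is convex, and nothing requires small disturbances or a good initial guess. Dong et al. (2021) solve banded programs in nearly linear total time, up to logarithms of conditioning parameters that we do not bound here.

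The offline phase solves only nominal problems. Each basis in Lemma 3 can be found with polynomially many linear optimizations over $\mathcal C$ (Awerbuch and Kleinberg, 2008). Doubling and bisection find $J_i$ with $\mathcal O(\log(2|J_i|))$ tests on intervals of length at most $2|J_i|$. At fixed dimensions, the nominal problems therefore have total length $\mathcal O(N\log(2N))$. This count assumes that they are solved exactly.

## 4. Output feedback with bounded memory

Now let $x_0=0$ and $w_k\in\mathcal W_k$, where each $\mathcal W_k\subset\mathbb R^{n_w}$ is an arbitrary body. The controller chooses $u_k$ as a linear function of the measurements
$$y_j=C_jx_j+D_jw_j,\qquad j<k .$$
Since $y_j$ can be a noisy reading of $x_{j+1}$, current measurements are included. Write $\mathcal W=\prod_k\mathcal W_k$, and let $\Phi_k$ be the closed-loop map $w\mapsto\xi_k$. The reachable set is $\mathcal R_k=\Phi_k\mathcal W$.

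**Theorem 6.** *For all $n_x,n_u,n_w$ and $\epsilon>0$ there is a number $M$ with the following property. For every such system, on a finite or infinite horizon, and every linear controller, there is a linear time-varying controller with at most $M$ states whose reachable sets satisfy*
$$\hat{\mathcal R}_k\subseteq(1+\epsilon)\mathcal R_k\quad\text{for all }k .$$

**Remark 4.1.** Every constraint tightening and every peak-to-peak gain grows by a factor of at most $1+\epsilon$. With $B_k=0$ and $u_k$ read as an estimate of $x_k$, the theorem gives near-optimal linear observers of bounded order. The new controller may be time-varying even for a time-invariant plant.

### 4.1 The inductive statement

We separate the plant from the measurements. A *problem* on a finite horizon consists of the plant (1), the bodies $\mathcal W_k$, and a filter
$$h_{k+1}=F_kh_k+H_kw_k,\qquad y_k=C_kh_k+D_kw_k,\qquad h_0=0 .$$
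A signal $w$ is *silent before $k$* if $y_j=0$ for all $j<k$. We use three further terms.

- The *hidden dimension* is the maximum over $k$ of the dimension of $\{h_k:w\text{ silent before }k\}$.
- A response is *admissible* if $u_k=0$ for all $w$ that are silent before $k$.
- The *order* of a response is the largest rank of the maps $(w_j)_{j<k}\mapsto(\xi_l)_{l\ge k}$, with later disturbances set to zero.

**Proposition 7.** *For all $r,n_x,n_u,n_w,q$ and $\epsilon>0$ there is a number $M$ with the following property. Take a problem with at most these dimensions and hidden dimension at most $r$, an admissible response $\Phi$, and test signals $\varphi^1,\dots,\varphi^q\in\mathcal W$. Then there is an admissible response $\hat\Phi$ of order at most $M$ with*
$$\hat\Phi_k\mathcal W\subseteq(1+\epsilon)\Phi_k\mathcal W,\qquad(\hat\Phi_k-\Phi_k)\varphi^i\in\epsilon\,\Phi_k\mathcal W\tag{12}$$
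*for all $k$ and $i$.*

We say that $\hat\Phi$ *compresses* $\Phi$ with accuracy $\epsilon$. By rescaling, test signals may lie in any fixed multiple of $\mathcal W$. Below, *bounded* means bounded in terms of the dimensions, $q$ and the chosen accuracies.

**Proof of Theorem 6.** Take the open-loop plant as the filter. The hidden dimension is at most $n_x$, and the given closed loop is admissible. Apply Proposition 7. For an infinite horizon, apply it to longer and longer finite horizons and pass to a diagonal subsequence. This is possible because (12) bounds each entry of $\hat\Phi$, and admissibility, the inclusions and the rank bounds are closed conditions.

A response of order $M$ has a realization with at most $M$ states: take the future free output as the state. By admissibility, $u_k$ is a linear function of the past open-loop measurements. By induction, it is then a linear function of the past closed-loop measurements.

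Drive the realization by independent standard Gaussian disturbances. Its Kalman predictor, formed with pseudo-inverses, has at most $M$ states and reproduces $u_k$ exactly. By linearity it does so for every disturbance. This predictor is the required controller. $\square$

We prove Proposition 7 by induction on $r$, for all values of the other parameters at once.

### 4.2 Hidden dimension zero

If $r=0$, admissibility means $\Phi^u_{k,j}\mathcal K_j=\{0\}$ with $\mathcal K_j=\ker D_j$. By John's theorem and a rotation, we may assume that $\mathcal B\subseteq\mathcal W_j\subseteq\sqrt{n_w}\,\mathcal B$ and that $\mathcal K_j$ is a coordinate subspace.

Fix a small $\theta>0$. By compactness, the steps fall into boundedly many classes. Within a class, the dimension and $\mathcal K_j=\mathcal K$ are constant. There are also a common body $\mathcal V$ and common vectors $\bar\varphi^i\in\mathcal V$ with
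$$\mathcal W_j\subseteq\mathcal V\subseteq(1+\theta)\mathcal W_j,\qquad\varphi^i_j-\bar\varphi^i\in\theta\mathcal V .$$
Responses, reachable sets and order bounds add over the classes. So it suffices to treat one class, with zero columns at all other steps. Constants in $\mathcal O(\cdot)$ now depend only on the dimensions.

For $\rho>0$, put $\mathcal R^+_k=\sum_j\Phi_{k,j}\mathcal V+\rho\mathcal B$. John's theorem gives square matrices $G_k$ with
$$(n_x+n_u)^{-1/2}\mathcal B\subseteq G_k\mathcal R_k^+\subseteq\mathcal B .$$
Then $\beta_{k,i}(\Phi)\le1$ and Lemma 5 applies. Let $\hat\Phi$ be the response of the controller (6). By (7), its order is bounded. It is admissible by (iii): as long as all disturbances lie in $\mathcal K$, so do all $\hat w_j$ and $\omega_\alpha$.

Apply (i) to the seminorms $Y\mapsto\max_{w\in\mathcal V}c^\top Yw$, with $\|c\|=1$, suitably scaled. This gives
$$\sum_\alpha\Psi_{k,\alpha}\mathcal V\subseteq(1+\mathcal O(\theta))\mathcal R^+_k .$$
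By (5d), $\hat w_j-w_j\in\mathcal O(\theta)\mathcal V$. Hence (7) yields $\hat\Phi_k\mathcal W\subseteq(1+\mathcal O(\theta))\mathcal R_k^+$.

For $w=\varphi^i$, property (iv) gives $\omega_\alpha\in\bar\varphi^i+\mathcal O(\theta)\mathcal V$ for all modes that contribute. Then (ii) yields $(\hat\Phi_k-\Phi_k)\varphi^i\in\mathcal O(\theta)\mathcal R^+_k$.

The order bound does not depend on $\rho$. Letting $\rho\to0$ along a convergent subsequence proves (12).

### 4.3 Splitting the measurements into blocks

Let $r\ge1$. We construct times $0=t_0<t_1<\dots<t_m=N$ and bodies $\mathcal E_i$ of filter states, starting from $\mathcal E_0=\{0\}$.

A *block signal* $d=(e,w)$ consists of an initial value $h_{t_{i-1}}=e\in\operatorname{span}\mathcal E_{i-1}$ and the disturbances from that step on. Let $\mathcal Z_t(\mu,\mu')$ be the set of values $h_t$ produced by block signals in $\mu\mathcal E_{i-1}\times\mu'\mathcal W$ that are silent before $t$. Let $t_i$ be the first $t$ with $t_{i-1}<t<N$ and
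$$\mathcal Z_t(1,1)\subseteq\mathcal Z_t\big(\tfrac1{2r},2\big).\tag{13}$$
If there is none, put $t_i=N$ and $\mathcal E_i=\{0\}$. Let $J_i=\{t_{i-1},\dots,t_i-1\}$.

If $t_i<N$, choose a basis of maximal volume in $\mathcal Z_{t_i}(1,1)$. All points of this body then have coordinates of modulus at most one. Let $\mathcal E_i$ be the parallelotope of all vectors with such coordinates. Define three linear maps, which are zero for $i=m$.

- $Y_i$ sends $e$ to a silent block signal on $J_i$ that ends in $e$. By (13), applied to the basis vectors, we can arrange $Y_i\mathcal E_i\subseteq\frac12\mathcal E_{i-1}\times2r\mathcal W$.
- $S_i=\iota_iY_i$, where $\iota_i(e,w)=S_{i-1}e+w$ and $S_0=0$. The disturbance $S_ie$ is supported before $t_i$, is silent before $t_i$, and produces $h_{t_i}=e$.
- $\Pi_i$ extends the map from silent block signals to their final value $h_{t_i}$. Extending each coordinate by Hahn–Banach gives $\Pi_i(\mathcal E_{i-1}\times\mathcal W)\subseteq\mathcal E_i$.

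The properties of $S_{i-1}$ show inductively that $\dim\mathcal E_i\le r$, which was used for $Y_i$.

Put $\mathcal R^i_k=\Phi_k(\mathcal W|_{J_i})$, $\mathcal T^0_k=\{0\}$ and $\mathcal T^i_k=\frac12\mathcal T^{i-1}_k+2r\mathcal R^i_k$. Then
$$\Phi_kS_i\mathcal E_i\subseteq\mathcal T^i_k,\qquad\sum_i\mathcal T^i_k\subseteq4r\mathcal R_k.\tag{14}$$

Fix $\delta\in(0,1)$. The *$i$-th block problem* has the disturbance set $\mathcal D_i=\delta\mathcal E_{i-1}\times\mathcal W|_{J_i}$. The component $e$ enters at step $t_{i-1}-1$. It sets $h=e$ and sets $x$ to the state produced by $S_{i-1}e$. The measurements are the $y_k$ with $k\in J_i$, and the last of them also reveals $h_{t_i}$. The plant runs until time $N$.

The response $\Phi^i=\Phi\iota_i$ is admissible for this problem. Indeed, a silent block signal with $h_{t_i}=0$ remains silent forever. Before time $t_{i-1}$, we extend every response of the block problem by $\Phi^i$, which has zero input there. Put
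$$\mathcal Q^i_k=\Phi^i_k\mathcal D_i\subseteq\mathcal R^i_k+\delta\mathcal T^{i-1}_k .$$

### 4.4 Removing one hidden direction

**Lemma 8.** *Suppose that Proposition 7 holds for $r-1$. Then $\Phi^i$ can be compressed to bounded order, for any accuracy and any number of test signals.*

**Proof.** We drop the index $i$ from $\Phi^i$, $\mathcal D_i$ and $\mathcal Q^i_k$, and put $s_1=t_{i-1}$ and $t=t_i-1$. Constants in $\mathcal O(\cdot)$ depend only on $r$ and $\delta$. If $t=s_1$, then $\Phi$ already has order at most $r+n_w$.

*A slow functional.* Otherwise, (13) fails at $t$. So there is a block signal $\bar d=(\bar e,\bar w)\in\mathcal E_{i-1}\times\mathcal W$, supported and silent before $t$, with filter states $\bar h_k$, and a row vector $\pi$ such that
$$\pi\bar h_t=1,\qquad|\pi h|\le1\ \text{ on }\mathcal Z_t\big(\tfrac1{2r},2\big).$$
By Hahn–Banach, there are functionals
$$\lambda_k(d)=\ell_*(e)+\sum_{s_1\le j<k}\ell_j(w_j)$$
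with $\lambda_t(d)=\pi h_t$ for all $d$ that are silent before $t$. In the dual norms of $\mathcal E_{i-1}$ and $\mathcal W_j$, they satisfy $\|\ell_*\|\le2r$ and $\sum\|\ell_j\|\le1/2$. Hence $\bar\lambda_k:=\lambda_k(\bar d)\in[1/2,3/2]$. Put $\vartheta_k=\lambda_k/\bar\lambda_k$.

Suppose that $d$ is silent before $k\le t$ and has $h_k=0$. Its truncation at $k$ is silent before $t$ and has $h_t=0$, so $\lambda_k(d)=0$. On signals that are silent before $k$, we therefore have $\vartheta_k=p_kh_k$ for a row vector $p_k$ with $p_k\bar h_k=1$.

*The reduced problem.* Define $d'$ by $w'_k=w_k-\bar w_k\vartheta_k(d)$ for $s_1\le k<t$, leaving $e$ and $w_t$ unchanged. Then
$$\vartheta_{k+1}(d)=\vartheta_k(d)+\ell_k(w'_k)/\bar\lambda_{k+1}.\tag{15}$$
So $d\mapsto d'$ is causal and invertible, and both directions have norm $\mathcal O(1)$.

The reduced problem has the disturbances $(d',g)\in\mathcal D'=\mathcal D\times[-\delta_1,\delta_1]$, where $\delta_1$ is small and $g$ enters at step $t$. Recover $d$ from $d'$ and put $d^+=d+\bar d\,(g-\vartheta_t(d))$. The reduced measurements are those of $d$ before step $t$ and those of $d^+$ at step $t$. The reduced response is
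$$\Phi'_k(d',g)=\Phi_kd\quad(k\le t),\qquad\Phi'_k(d',g)=\Phi_kd^+\quad(k>t).$$

Since $\bar d$ is silent, $d$ and $d^+$ have the same measurements before $t$ and the same inputs up to time $t$. Hence $\Phi'$ is admissible. It is a response of the plant augmented by the integrator (15), with the additional forcing $A_t(\Phi^x_t\bar d)(g-\vartheta_t)$ at step $t$. In the components $(x,u)$, we have $\Phi'_k\mathcal D'\subseteq\mathcal O(1)\mathcal Q_k$.

The reduced measurements are generated by $h'_k=h_k-\bar h_k\vartheta_k$. Indeed, for $k<t$,
$$y_k=C_kh'_k+D_kw'_k,\qquad h'_{k+1}=F_kh'_k+H_kw'_k-\bar h_{k+1}\ell_k(w'_k)/\bar\lambda_{k+1},$$
and at step $t$ the filter uses $h'_t+\bar h_tg$. On silent signals, $p_kh'_k=0$. So the hidden dimension is at most $r-1$.

*Returning to the block.* Put $Rd=(d',\vartheta_t(d))$. Then $\Phi=\Phi'R$, and $R$ preserves silence. By (15), the norms of the functionals $\vartheta_{k+1}-\vartheta_k$ on $\mathcal D$ sum to $\mathcal O(1)$. Hence there are times $s_1<\dots<s_K=t$, with $K=\mathcal O(1/\delta_1)$, such that $|\vartheta_k-\vartheta_{s_c}|\le\delta_1$ on $\mathcal D$ for $s_c\le k<s_{c+1}$. Thus
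$$Rd=(d,0)+\sum_c\vartheta_{s_c}(d)\,\phi^c+\operatorname{rem}(d),\qquad\operatorname{rem}(\mathcal D)\subseteq\delta_1\mathcal D'.\tag{16}$$
For $c<K$, the signal $\phi^c$ equals $-\bar w$ on $\{s_c,\dots,s_{c+1}-1\}$ and vanishes elsewhere. The signal $\phi^K$ is a unit value of $g$.

Add $K$ uncontrolled states to the reduced plant, which accumulate the functionals $\vartheta_{s_c}$ applied to $d'$ itself. They do not enter the measurements. By the induction hypothesis, compress $\Phi'$ to $\hat\Phi'$ with accuracy $\epsilon_1$. As test signals use the $\delta_1\phi^c$ and the rescaled images under $R$ of the given test signals.

Let $\hat\Phi$ be the $(x,u)$ part of $\hat\Phi'R$. It is an admissible response of the block problem. Its order exceeds that of $\hat\Phi'$ by at most one. The condition on the given test signals holds when $\epsilon_1$ is small.

Fix $d\in\mathcal D$ and $k$. By (12), there is $(\tilde d,\tilde g)\in(1+\epsilon_1)\mathcal D'$ with $\hat\Phi'_k(d,0)=\Phi'_k(\tilde d,\tilde g)$. This equality includes the added states, so $\vartheta_{s_c}(\tilde d)=\vartheta_{s_c}(d)$ whenever $s_c\le k$. By (16) and causality,
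$$\begin{aligned}\hat\Phi_kd-\Phi_k\tilde d={}&\Phi'_k(0,\tilde g)+\sum_{s_c<k}\vartheta_{s_c}(d)(\hat\Phi'_k-\Phi'_k)\phi^c\\&+\hat\Phi'_k\operatorname{rem}(d)-\Phi'_k\operatorname{rem}(\tilde d).\end{aligned}$$
The right-hand side lies in $\mathcal O(\delta_1+\epsilon_1/\delta_1^2)\mathcal Q_k$. Choosing first $\delta_1$ and then $\epsilon_1$ small proves the lemma. $\square$

### 4.5 Reassembling the blocks

For a disturbance $w$, define $e_0=0$ and
$$e_i=\Pi_i(e_{i-1},w|_{J_i}),\qquad d^i(w)=(e_{i-1},w|_{J_i})-Y_ie_i .$$
If $w\in\mathcal W$, then $e_i\in\mathcal E_i$. Also $\iota_id^i(w)=S_{i-1}e_{i-1}+w|_{J_i}-S_ie_i$, and these signals sum to $w$.

If $w$ is silent before $k<N$, then $e_i=h_{t_i}$ whenever $t_i\le k$. It follows that every $d^i(w)$ is silent before $k$ in its block problem, including the final measurement.

Compress each $\Phi^i$ to $\hat\Phi^i$, of order at most $M'$, by Lemma 8. Use three kinds of test signals: $(e,0)$ for the basis vectors $e$ of $\mathcal E_{i-1}$, $Y_ie$ for the basis vectors $e$ of $\mathcal E_i$, and $d^i(\varphi)$ for the given test signals $\varphi$. For a sufficiently small accuracy, we obtain, for all $w\in\mathcal W$,
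$$\begin{aligned}\hat\Phi^i_kd^i(w)&\in(1+2\delta)\mathcal Q^i_k+\Phi_kS_{i-1}e_{i-1}-\Phi_kS_ie_i,\\(\hat\Phi^i_k-\Phi^i_k)d^i(\varphi)&\in\delta\mathcal Q^i_k.\end{aligned}\tag{17}$$
The sum $\sum_i\hat\Phi^id^i$ is an admissible response. It still keeps separate memory for every past block, and we now merge this memory.

Fix $L\ge1$ and a shift $\sigma\in\{0,\dots,L-1\}$. Group the blocks into *windows* by cutting after each index $i\equiv\sigma\pmod L$. For a window $W=\{i_1,\dots,i_2\}$, put $t_W=t_{i_2}$ and $\Xi^W=\sum_{i\in W}\hat\Phi^id^i$. The terms in (17) telescope, so
$$\Xi^W_k\mathcal W\subseteq(1+2\delta)\sum_{i\in W}\mathcal Q^i_k+\mathcal T^{i_1-1}_k+\mathcal T^{i_2}_k,\tag{18}$$
where the last term is absent if $i_2=m$.

The map $w\mapsto(\Xi^W_kw)_{k\ge t_W}$ has rank at most $LM'$. Let $\omega_W(w)$ be the coordinates of its value in a basis of its range. Consider a new problem with independent disturbances $\omega_W\in\omega_W(\mathcal W)$. Each enters at step $t_W-1$ and adds the state $\Xi^{W,x}_{t_W}$ to the plant. It is measured modulo the image under $\omega_W$ of the signals that are silent before $t_W$.

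This problem has hidden dimension zero. It has the admissible response $\Theta$ defined by
$$\Theta_k\,\omega(w)=\sum_{t_W\le k}\Xi^W_kw,$$
where each summand is read as a function of its own $\omega_W$. By Section 4.2, compress $\Theta$ to $\hat\Theta$, of bounded order $M_0$, with accuracy $\delta$ and test signals $\omega(\varphi)$. Put
$$\hat\Phi^\sigma_kw=\sum_{t_W>k}\Xi^W_kw+\hat\Theta_k\,\omega(w),\qquad\hat\Phi=\frac1L\sum_\sigma\hat\Phi^\sigma .$$
The difference $\hat\Theta-\Theta$ satisfies the plant equation without disturbances, so $\hat\Phi^\sigma$ is a response. It is admissible because the maps $d^i$ and $\omega$ preserve silence.

*Accuracy.* We have $\hat\Phi^\sigma_k\mathcal W\subseteq(1+\delta)\sum_W\Xi^W_k\mathcal W$. Each block boundary separates two windows for exactly one shift. By (14) and (18),
$$\hat\Phi_k\mathcal W\subseteq(1+\delta)\,\kappa\,\mathcal R_k,\qquad\kappa=(1+2\delta)(1+4r\delta)+8r/L .$$
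Likewise, (17) and the test condition for $\hat\Theta$ give $(\hat\Phi_k-\Phi_k)\varphi\in2\delta\kappa\mathcal R_k$. So (12) holds for small $\delta$ and large $L$.

*Order.* Let $w$ be supported before $k\in J_{i_0}$. The future of $\hat\Phi^\sigma w$ is determined by the state of $\hat\Theta$ at time $k$ and by the futures of the $\Xi^Ww$ with $t_W>k$.

Each block $i\le i_0$ of the current window contributes $M'+r$ linear functionals of $w$, namely the state of $\hat\Phi^i$ and $e_i$. For $i>i_0$, the signal $d^i(w)$ is determined by $e_{i_0}$. Thus $\hat\Phi$ has order at most $L\,(M_0+L(M'+r))$, which is bounded.

This completes the proof of Proposition 7. $\square$

**Remark 4.2.** Each induction step passes the previous order to Section 4.2 as a disturbance dimension. The resulting bound is an iterated exponential, and we make no claim that it is sharp.

## 5. Analytical example

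The following system shows that exponential dependence on $n_x$ cannot be avoided, even with measured disturbances.

Let $n_u=n_w=1$, $n_x\ge2$ and $\epsilon\le1/2$. Choose a maximal family of unit vectors $a_0,\dots,a_{m-1}$ with $|a_i^\top a_j|\le1-2\epsilon$ for $i\ne j$. The balls of radius $2\sqrt\epsilon$ around the $\pm a_i$ cover the sphere. Projecting them onto a hyperplane and comparing volumes gives $2m\ge(4\epsilon)^{-(n_x-1)/2}$.

Take $N=2m$ and $A_k=I$. For $j<m$, put $E_j=a_j$ and $B_{m+j}=-a_j$, and let all other $E_k$ and $B_k$ vanish. The controller $u_{m+j}=w_j$ achieves $|u_k|\le1$ and $x_N=0$.

Consider any linear controller whose reachable sets are at most $1+\epsilon$ times as large. Let $K_{ij}$ be its gain from $w_j$ to $u_{m+i}$, for $i,j<m$. Then $\sum_j|K_{ij}|\le1+\epsilon$ and $a_j=\sum_iK_{ij}a_i$. Therefore
$$m=\sum_{i,j}K_{ij}a_i^\top a_j\le\operatorname{tr}K+(1-2\epsilon)\big((1+\epsilon)m-\operatorname{tr}K\big),$$
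which gives $\operatorname{tr}K\ge m/2$. All eigenvalues of $K$ have modulus at most $1+\epsilon$, so $\operatorname{rank}K\ge m/3$.

The matrix $K$ factors through the controller state at time $m$. The controller thus has at least $\frac16(4\epsilon)^{-(n_x-1)/2}$ states.

## 6. Conclusion

At fixed dimensions and accuracy, the memory needed for linear robust control of an LTV system depends neither on the horizon nor on the dynamics. For measured disturbances in a ball and bounded polytopic constraints, this yields a convex formulation of linear size that matches SLS up to a constraint margin. For output feedback with symmetric convex disturbance sets, it yields controllers of bounded order that enlarge the reachable sets by a factor of at most $1+\epsilon$.

The constants are far too large for the construction to compete with Riccati-based solvers on practical problems. Proposition 1 holds for any scheme, however, so small schemes can be tried without loss of safety. It remains open how to select them adaptively, and whether output feedback admits a convex formulation of linear size.

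## Appendix A. Quadratic regularization of the response

The regularizer of Leeman et al. (2024) has the form $H_0(\Phi)=\sum_k\sum_{j<k}\|Q_k\Phi_{k,j}\|^2$ for weight matrices $Q_k$. Let $\kappa_k$ be the least constant with $\|Q_k\xi\|^2\le\kappa_k\|G_k\xi\|^2$, and put $\bar\kappa=\sum_{k\ge1}\kappa_k$.

Replace each template $P$ of Lemma 4 by all $\lambda P$, where $\lambda$ is a power of two in $[1/N,D_n]$. This multiplies the number of modes by $\mathcal O(\log(2N))$. Add to (5) the constraints $\sum_Pf_{s,P}=1$ and, for nonterminal modes, $\sum_Pf_{\alpha,P}=\tau_\alpha$. Add to the objective the convex function
$$\hat H=\sum_k\sum_{\alpha\in\mathcal M_k}\|Q_k\Psi_{k,\alpha}\|^2/\tau_\alpha ,$$
with $0/0=0$.

**Proposition 9.** *Let Assumption 1 hold, let $\epsilon\in(0,1)$, and put $\theta=\epsilon/(4c_0D_n+4n_c^2)$, with $c_0$ and $D_n$ as in Section 3.5. Every feasible point of (4) with margin $\epsilon$ gives a feasible point of the modified program with the same $(z,v)$ and $\hat H\le H_0(\Phi)+\epsilon\bar\kappa/2$. Conversely, every feasible point of the modified program gives a robustly safe controller whose response satisfies $H_0(\hat\Phi)\le\hat H+\epsilon\bar\kappa/2$.*

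**Proof.** Repeat the averaging in Lemma 5 with the new templates, recording every scale as one and keeping all columns. The weights are then sums of probabilities, so the new constraints hold. Feasibility follows as for Theorem 2. By Jensen's inequality, (8) and (11),
$$\hat H\le\sum_{k}\sum_{s\le k}\mathbb E\|Q_k\tilde\Phi^s_k\|^2\le H_0(\Phi)+2c_0D_n\theta\bar\kappa .$$

Conversely, write $\omega_\alpha=\sum_jc_{\alpha j}\hat w_j$, where $c_{\alpha j}\ge0$ and $\sum_jc_{\alpha j}\le1$. By (5c), the new constraints and induction on $k$, we have $\sum_{\alpha\in\mathcal M_k}\tau_\alpha c_{\alpha j}=1$ for $j<k$. The response to $\hat w$ is $\check\Phi_{k,j}=\sum_\alpha c_{\alpha j}\Psi_{k,\alpha}$. The Cauchy–Schwarz inequality gives
$$\|Q_k\check\Phi_{k,j}\|^2\le\sum_\alpha c_{\alpha j}\|Q_k\Psi_{k,\alpha}\|^2/\tau_\alpha ,$$
and hence $H_0(\check\Phi)\le\hat H$.

By (5e) and Assumption 1, $\beta_{k,i}(\check\Phi)\le1-\theta$. Since $\|\hat w_j-w_j\|\le\theta/(1-\theta)$, it follows that $\beta_{k,i}(\hat\Phi-\check\Phi)\le\theta$. Therefore $\sum_j\|G_k(\hat\Phi-\check\Phi)_{k,j}\|\le n_c\theta$, while every block $G_k\hat\Phi_{k,j}$ and $G_k\check\Phi_{k,j}$ has norm at most $n_c$. This gives $H_0(\hat\Phi)\le H_0(\check\Phi)+2n_c^2\theta\bar\kappa$. $\square$
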